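\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\step}[1]{\par\medskip\noindent\textit{#1}\ }

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A short proof of the $(5/4+\eps)$-approximation\\
for pseudo-polynomial strip packing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strip Packing asks for a packing of $n$ rectangles with integer sides into a
strip of width $W$ that uses as little height as possible. Jansen and Rau
showed that, for every fixed $\eps>0$, a $(5/4+\eps)$-approximation can be
computed in $\Oh(n\log n)\cdot W^{\Oh_\eps(1)}$ operations. We give a short,
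self-contained proof of this theorem. Its core is a combinatorial statement:
integer rectangles that fit into height $4q$, for an integer $q$, also fit into
height $5q$ on a number of shelves that is bounded in terms of $q$ alone. We
prove it by sorting the tall rectangles by a single numerical key and
reinserting the short ones greedily. The proof also yields the ratio
$5/4+\eps$, in pseudo-polynomial time, for Strip Packing with rotations and for
Contiguous Moldable Task Scheduling. The exponent hidden in $\Oh_\eps(1)$ is
larger than in the original proof.
\end{abstract}

\section{Introduction}

An instance of Strip Packing consists of a strip of integer width $W$ and $n$
rectangular items. Item $i$ has a positive integer width $w(i)\le W$ and a
positive integer height $h(i)$. A packing places the items in
$[0,W]\times[0,\infty)$ at integer coordinates, without rotating them, so that
their interiors are disjoint. The height of a packing is the largest
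$y$-coordinate it reaches, and $\OPT$ is the least possible height. For a set
$X$ of rectangles, we write $a(X)$ for its total area and $h(X)$ for its total
height.

We consider pseudo-polynomial algorithms, whose running time may be polynomial
in $W$. Unless $\mathrm{P}=\mathrm{NP}$, no such algorithm has a ratio below
$5/4$~\cite{HJRS}. Jansen and Rau~\cite{JR} matched this bound up to an
arbitrarily small $\eps$. The purpose of this paper is to give a simpler proof
of their theorem.

\begin{theorem}[\cite{JR}]\label{thm:main}
For every fixed $\eps>0$, a packing of height at most $(5/4+\eps)\OPT$ can be
computed in $\Oh(n\log n)\cdot W^{\Oh_\eps(1)}$ operations.
\end{theorem}

The new proof covers their two extensions as well. The first allows items to be
turned by 90 degrees.

\begin{theorem}[\cite{JR}]\label{thm:rot}
For every fixed $\eps>0$, Strip Packing with rotations can be approximated
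within $5/4+\eps$ in $(nW)^{\Oh_\eps(1)}$ operations.
\end{theorem}

The second is Contiguous Moldable Task Scheduling. Here $n$ jobs are to be
scheduled on $m$ machines arranged in a line. Job $j$ may use any number
$i\in M_j\subseteq\{1,\dots,m\}$ of consecutive machines, and it then occupies
them for a positive integer time $p_j(i)$. The goal is to minimize the makespan.
This is Strip Packing with $W=m$ and a choice of shapes for each item.

\begin{theorem}[\cite{JR}]\label{thm:mold}
For every fixed $\eps>0$, Contiguous Moldable Task Scheduling can be
approximated within $5/4+\eps$ in $(nm)^{\Oh_\eps(1)}$ operations.
\end{theorem}

We prove these statements in full, but we do not recover the explicit exponent
computed in~\cite{JR}. That exponent is doubly exponential in a power of
$1/\eps$, whereas ours is a tower of exponentials of height $\Oh(1/\eps)$.

\subsection*{Related Work}

All ratios in this paper are absolute: an algorithm has ratio $\alpha$ if its
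value is at most $\alpha\OPT$ on every instance.

\paragraph*{Strip Packing}
The study of the problem began with Baker, Coffman and Rivest~\cite{BCR}. In
polynomial time, Steinberg~\cite{Steinberg} and Schiermeyer~\cite{Schiermeyer}
reached ratio $2$, and Harren et al.~\cite{HJPS} reached $5/3+\eps$. A ratio
below $3/2$ would solve Partition. Kenyon and R\'emila~\cite{KR} gave an
asymptotic approximation scheme.

In pseudo-polynomial time, Jansen and Th\"ole~\cite{JT} obtained $3/2+\eps$, and
Nadiradze and Wiese~\cite{NW} obtained $7/5+\eps$. The ratio $4/3+\eps$ is due to
G\'alvez et al.~\cite{GGIK} and, independently, to Jansen and Rau~\cite{JR43}.
Adamaszek et al.~\cite{AKPP} proved the lower bound $12/11$, which Henning et
al.~\cite{HJRS} raised to $5/4$. To our knowledge, the argument of~\cite{JR} is
the only previous proof of Theorem~\ref{thm:main}. It was later adapted to
Demand Strip Packing~\cite{JRT}.

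The only earlier result that we use without proof concerns Next Fit Decreasing
Height (NFDH). This algorithm takes the items in order of non-increasing height
and places them from left to right on a level. When an item does not fit, it
opens a new level directly above the current one.

\begin{lemma}[see \cite{CGJT}]\label{lem:nfdh}
\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item NFDH packs a set $X$ of items into a strip of width $W$ with height at
most $2a(X)/W+\max_{i\in X}h(i)$.
\item Suppose that NFDH fills an $\alpha\times\beta$ rectangle with items of
width at most $u\le\alpha$ and height at most $v\le\beta$, and stops because the
next level does not fit. Then it has covered an area of at least
$(\alpha-u)(\beta-v)$.
\end{enumerate}
\end{lemma}

Part (i) is from~\cite{CGJT}. For (ii), let $h_1,\dots,h_r$ be the heights of
the levels and $h_{r+1}$ the height of the first unplaced item. Level $j$ covers
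an area of at least $(\alpha-u)h_{j+1}$, and $h_2+\dots+h_{r+1}>\beta-v$.

\paragraph*{Contiguous Moldable Task Scheduling}
Turek, Wolf and Yu~\cite{TWY} obtained a constant ratio by first fixing the
shapes and then solving a Strip Packing instance. The best pseudo-polynomial
ratio before~\cite{JR} was $3/2+\eps$~\cite{JT}.

\subsection*{Methodology and Organization of this Paper}

As in~\cite{NW,GGIK,JR43,JR}, we transform an optimal packing into one with
constantly many containers. The algorithm guesses the containers and fills them
by dynamic programming. The difficulty lies with the tall items, those higher
than $\OPT/4$. Three of them can lie above one another, and we cannot afford to
put even one on top of the packing.

Jansen and Rau~\cite{JR} add a quarter to the height and bundle the short items
into pseudo items, which are moved together with the tall ones. They reorder a
box by treating nine kinds of subareas in turn, using a reordering lemma for two
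rows from~\cite{JR43} as a subroutine. A further case analysis finds a gap for
the short items that were cut along the way. We replace these steps by two
observations.

\begin{itemize}
\item \emph{Tall items need only one key each.} With the extra quarter, the tall
items can be given numerical keys so that an arrangement is feasible whenever
the keys in each column are non-decreasing from bottom to top. Sorting all three
rows in the same direction preserves this condition.
\item \emph{Short items near the middle need not be tracked.} The extra quarter
is at least the height of any short item. Once the tall items have been pushed
down, the short items that lay in the same free interval as the middle line can
be put back greedily, as in Graham's list scheduling~\cite{Graham}. The same
area count leaves enough spare room to repair all cut items.
\end{itemize}

The other ingredients are borrowed. Lifting part of the packing by a quarter,
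and moving narrow tall items vertically to join up free space, come
from~\cite{JR}. Slicing the short items and sorting two rows against each other
come from~\cite{NW}. Our choice of alternating extreme items in
Section~\ref{sec:general} extends the procedure for two rows in~\cite{JR43}.
Area counts that exploit the integrality of heights appear in~\cite{GGIK,JR43}.
Our way of separating wide from narrow items is familiar from scheduling on a
fixed number of machines, see for example~\cite{JP}. The rounding in
Section~\ref{sec:layouts} combines standard steps from~\cite{KR,JS,NW,JR43}. We
prove all of these in the form in which we need them.

Section~\ref{sec:simple} introduces the keys. Section~\ref{sec:general} sorts
the tall items when they may not be moved across certain vertical lines.
Section~\ref{sec:structure} adds the remaining items, and
Section~\ref{sec:algorithms} gives the algorithms.

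\section{A Simplified Case}\label{sec:simple}

Until the end of Section~\ref{sec:integer}, $q$ is a positive integer, and we
are given a packing in $[0,W]\times[0,4q]$ with integer sizes and coordinates.
The notation $\Oh_q$ hides computable factors that depend only on $q$. The
\emph{columns} are the strips $[x-1,x]\times\mathbb{R}$ for $x=1,\dots,W$. The
\emph{extent} of an item $i$ is the interval $[y^-(i),y^+(i)]$ of its
$y$-coordinates. To \emph{lift} an item is to move it up by $q$. A \emph{shelf}
is a set of items with the same extent that lie side by side without gaps. A
single item is also a shelf.

An item is \emph{tall} if its height exceeds $q$, and \emph{short} otherwise. In
this section and the next, all items are tall. An item is \emph{spanning} if
$y^-<q$ and $y^+>3q$. A spanning item shares no column with another tall item.
Its columns can therefore be cut out and reinserted at any vertical line that no
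item crosses. Assume for now that there are no spanning items.

We divide the items into three \emph{rows}. An item is \emph{lower} if
$y^+\le2q$, \emph{upper} if $y^-\ge2q$, and \emph{middle} otherwise. No two
items of one row share a column. We complete each row with \emph{blanks} of width
$1$ and height $0$, placed at $y=0$, $y=2q$ and $y=4q$ in the lower, middle and
upper row, respectively. Blanks are treated as items of their row, so each row
covers every column exactly once.

Every item receives a \emph{key}. The key of a lower item is $y^+$, and the key
of an upper item is $y^-$. For a middle item we have a choice:
\[
 y^- \text{ is admissible if } y^+\le 3q,
 \qquad\qquad
 y^+ \text{ is admissible if } y^-\ge q .
\]
At least one of the two is admissible, because the item is not spanning. Let
$\kappa_1(x)$, $\kappa_2(x)$ and $\kappa_3(x)$ be the keys of the lower, middle
and upper item in column $x$. We always have $\kappa_1(x)\le2q\le\kappa_3(x)$.
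Whichever admissible keys we choose, the given packing satisfies
\begin{equation}\label{eq:chain}
 \kappa_1(x)\le\kappa_2(x)\le\kappa_3(x)\qquad\text{for every column }x.
\end{equation}
With the extra height $q$, this condition is also sufficient.

\begin{lemma}\label{lem:keys}
Permute the items within each row, keeping their extents and keys, so that
\eqref{eq:chain} holds. Delete the blanks, and lift the upper items and the
middle items with key $y^+$. The result is a packing in $[0,W]\times[0,5q]$.
\end{lemma}

\begin{proof}
The lower items end at or below $2q$, and the lifted upper items start at or
above $3q$. Consider a middle item and one of its columns $x$. If its key is
$y^-$, it starts at $\kappa_2(x)\ge\kappa_1(x)$ and ends at or below $3q$. If its
key is $y^+$, it starts at or above $2q$ after the lift and ends at
$\kappa_2(x)+q\le\kappa_3(x)+q$. In both cases it lies between the lower and the
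upper item of the column.
\end{proof}

If the items may move freely, we simply sort each row by key, breaking ties by
extent. This preserves \eqref{eq:chain}, because the $j$th smallest values of
$\kappa_1$, $\kappa_2$ and $\kappa_3$ satisfy the same inequalities. We obtain a
packing of height at most $5q$ with $\Oh_q(1)$ shelves.

\section{Sorting in the General Case}\label{sec:general}

In a general packing, wide items prevent the tall items from moving freely. We
model this by partitioning the columns into intervals, called \emph{slabs}.

\begin{lemma}\label{lem:sort}
Let a packing of tall items in $[0,W]\times[0,4q]$ and a partition into $K$
slabs be given. By moving items horizontally and lifting some of them, we can
obtain a packing in $[0,W]\times[0,5q]$ with $\Oh_q(K)$ shelves such that
\begin{enumerate}[label=(\alph*),nosep]
\item an item contained in a slab stays in that slab, and every other item keeps
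its columns;
\item every upper item is lifted, and no lower item is.
\end{enumerate}
\end{lemma}

\begin{proof}
We cut each slab into segments that lead from a smallest middle key to a largest
one, and we sort each segment separately.

\step{Step 1: Spanning items.}
In each slab, we gather the spanning items contained in it at the position of
the leftmost one, sorted by extent. Any other item that moves lies between two
of them, and hence stays in the slab. At most $K-1$ spanning items are not
contained in a slab. So the spanning items now form $\Oh_q(K)$ shelves and cover
fewer than $2K$ intervals of columns. We subdivide the slabs at the ends of these
intervals. It suffices to prove the lemma for the other items and the finer
slabs. Property (a) then holds for the original slabs too, and it keeps the
columns of the spanning items free. Thus we may assume that there are no spanning
items, and we add blanks as in Section~\ref{sec:simple}.

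\step{Step 2: Posts and segments.}
For a middle item $i$, let $\lambda(i)$ be its smallest and $\rho(i)$ its largest
admissible key. In each slab, consider the middle items contained in it, if there
are any. Choose one with smallest $\lambda$ as a \emph{min-post}. From there,
proceed to the right, alternating between the following two choices among the
items to the right of the previous post:
\begin{itemize}[nosep]
\item the rightmost item with largest $\rho$ becomes a \emph{max-post};
\item the rightmost item with smallest $\lambda$ becomes a \emph{min-post}.
\end{itemize}
Stop when the last item has become a post. Then proceed from the first min-post
to the left in the mirrored way. In each direction, the min-posts after the first
have strictly increasing values $\lambda\in\{0,\dots,4q\}$. Hence each slab gets
$\Oh_q(1)$ posts. Min-posts receive the key $\lambda$, and max-posts receive the
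key $\rho$. The middle items that are not contained in a slab also become posts,
with any admissible key.

A \emph{segment} is a maximal nonempty interval of columns not covered by posts.
Each segment $I$ lies within one slab, between a min-post $P$ and a max-post
$P'$. Every middle item in $I$ was a candidate both when $P$ was chosen and when
$P'$ was chosen. Therefore
\begin{equation}\label{eq:between}
\text{all admissible keys of middle items in $I$ lie between the keys of $P$ and $P'$.}
\end{equation}
We direct $I$ from its \emph{start post} $P$ to its \emph{end post} $P'$. Let
$t_I$ be the upper item in the column just before $I$, and let $b_I$ be the lower
item in the column just after $I$; see Figure~\ref{fig:segment}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=1.05cm,y=0.75cm,font=\small]
\node[left] at (0.3,0.5) {lower};
\node[left] at (0.3,1.5) {middle};
\node[left] at (0.3,2.5) {upper};
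\draw[fill=black!20] (1.0,0) rectangle (2.6,1); \node at (1.4,0.5) {$b'$};
\draw (2.6,0) rectangle node {run $\longrightarrow$} (6.8,1);
\draw[fill=black!20] (6.8,0) rectangle (9.0,1); \node at (7.5,0.5) {$b_I$};
\draw[fill=black!20] (0.5,1) rectangle node {$P$} (1.8,2);
\draw (1.8,1) rectangle node {run $\longrightarrow$} (8.2,2);
\draw[fill=black!20] (8.2,1) rectangle node {$P'$} (9.5,2);
\draw[fill=black!20] (0.9,2) rectangle (3.4,3); \node at (2.6,2.5) {$t_I$};
\draw (3.4,2) rectangle node {run $\longrightarrow$} (7.6,3);
\draw[fill=black!20] (7.6,2) rectangle (9.2,3);
\draw[dashed] (1.8,-0.6) -- (1.8,3.3);
\draw[dashed] (8.2,-0.6) -- (8.2,3.3);
\draw[<->] (1.8,-0.4) -- node[below] {$I$} (8.2,-0.4);
\end{tikzpicture}
\caption{The three rows around a segment $I$, with heights not drawn to scale.
Gray items will be pinned. Each run is sorted so that its keys do not decrease
along the arrow.}
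\label{fig:segment}
\end{figure}

\step{Step 3: The remaining keys.}
We choose the keys of the other middle items, splitting some segments once, so
that every segment $I$ has the following two properties.
\begin{itemize}
\item[(L)] Either $b_I$ covers all of $I$, or both of the following hold:
$\kappa_2$ is at least the key of the start post throughout $I$, and
$\kappa_2\ge2q$ on the columns of $I$ covered by $b_I$.
\item[(U)] Either $t_I$ covers all of $I$, or both of the following hold:
$\kappa_2$ is at most the key of the end post throughout $I$, and
$\kappa_2\le2q$ on the columns of $I$ covered by $t_I$.
\end{itemize}
If a middle item in $I$ shares a column with $b_I$, then $b_I$ has width at least
$2$ and is not a blank. The middle item then has $y^-\ge y^+(b_I)>q$, so its key
$y^+\ge2q$ is admissible. Symmetrically, the key $y^-\le2q$ is admissible for a
middle item in $I$ that shares a column with $t_I$.

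Suppose first that no middle item in $I$ shares a column with $b_I$ and also one
with $t_I$. We give the key $y^+$ to those that share a column with $b_I$, the
key $y^-$ to those that share a column with $t_I$, and any admissible key to the
rest. By \eqref{eq:between}, (L) and (U) hold.

Otherwise, we take a middle item in $I$ that shares columns with both and make it
a post, with any admissible key. It splits $I$ into a first part $I_1$ and a
second part $I_2$. These keep the direction of $I$, and an empty part is ignored.
The item $t_{I_1}=t_I$ covers all of $I_1$, so (U) holds for $I_1$ regardless of
the keys. The start post of $I_1$ is still $P$, so we obtain (L) by giving the
key $y^+$ to the middle items in $I_1$ that share a column with $b_{I_1}$.
Symmetrically, $b_{I_2}=b_I$ covers all of $I_2$, and we give the key $y^-$ to
the middle items in $I_2$ that share a column with $t_{I_2}$. The remaining items
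receive any admissible key.

\step{Step 4: Sorting.}
Mark the first and the last column of every post and of every slab, and
\emph{pin} all items that cover a marked column. There are $\Oh_q(K)$ pinned
items. They divide the rest of the rows into $\Oh_q(K)$ \emph{runs} of
consecutive items. Each run lies within one slab. It also lies either within the
columns of one post or within one segment. No segment contains a marked column,
so a segment contains at most one run of each row.

We sort every run by non-decreasing key, breaking ties by extent. In a segment we
sort along its direction, and elsewhere from left to right. Let
$\kappa_1',\kappa_2',\kappa_3'$ be the resulting key functions. We claim that
they satisfy \eqref{eq:chain}.

On the columns of a post, $\kappa_2$ is constant and the values of $\kappa_1$ and
$\kappa_3$ are only permuted, so \eqref{eq:chain} persists there. Now let $I$ be
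a segment. We deduce $\kappa_1'\le\kappa_2'$ on $I$ from (L). The inequality
$\kappa_2'\le\kappa_3'$ follows from (U) in the same way, after reversing the
direction of $I$ and replacing each key $\kappa$ by $4q-\kappa$.

If $b_I$ covers $I$, then $\kappa_1$ is constant on $I$ and there is nothing to
show. Otherwise, let $x\in I$ and $\theta=\kappa_2'(x)$. Since $\kappa_1'\le2q$,
we may assume $\theta<2q$. Let $S$ be the set of columns of $I$ with
$\kappa_2\le\theta$. The middle row is sorted on $I$, so $x$ is among the first
$|S|$ columns of $I$. Every column in $S$ has $\kappa_1\le\theta$ by
\eqref{eq:chain}, and by (L) it belongs to the part $I'$ of $I$ that $b_I$ does
not cover. Hence at least $|S|$ columns of $I'$ have $\kappa_1'\le\theta$.

It remains to see that these columns come first. Let $b'$ be the lower item in
the column just before $I$. On $I'$, the lower row consists of a possibly empty
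piece of $b'$, followed by a sorted run. The key of $b'$ is at most the key of
the start post by \eqref{eq:chain}, and that key is at most $\theta$ by (L). So
the columns of $I'$ with $\kappa_1'\le\theta$ form an initial part of $I$. This
part contains $x$, which proves the claim.

Finally, we apply Lemma~\ref{lem:keys}. Properties (a) and (b) hold by
construction, and each sorted run forms $\Oh_q(1)$ shelves.
\end{proof}

\section{Structure Result}\label{sec:structure}

We first prove the structure result for packings of height $4q$ with integer
item heights. Afterwards we reduce arbitrary instances to this case, with $q$
depending only on $\eps$.

\subsection{Bounded Integer Heights}\label{sec:integer}

\begin{lemma}[Structure Lemma]\label{lem:structure}
There is a computable integer-valued function $C$ with the following property. If
items with positive integer sides have a packing in $[0,W]\times[0,4q]$, then
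they have a packing in $[0,W]\times[0,5q]$ that consists of at most $C(q)$
shelves.
\end{lemma}

\begin{proof}
Let $c=c(q)$ be a constant that will be fixed in Step 4.

\step{Step 1: Wide items and corridors.}
Let $w_1\ge w_2\ge\cdots$ be the item widths, followed by zeros. Their sum is at
most $4qW$. As the harmonic series diverges, there is an index
$k\le e^{4qc}+1$ with
\begin{equation}\label{eq:k}
 c\,k\,w_k<W .
\end{equation}
Put $\omega=w_k$. If $\omega=0$, there are fewer than $k$ items and we are done.
Otherwise, call the first $k-1$ items \emph{wide} and the others \emph{narrow}.
The vertical lines through the sides of the wide items cut the strip into fewer
than $2k$ slabs. A wide item covers all columns of every slab that it meets.

Each slab has a \emph{corridor}, which is an interval $[f,f+d]$ of heights. If a
wide item $i$ in the slab has $y^-(i)<2q<y^+(i)$, we put $f=y^-(i)$ and $d=0$.
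Otherwise, $f$ is the highest top edge at or below $2q$ of a wide item in the
slab, or $0$ if there is none. Likewise, $f+d$ is the lowest bottom edge at or
above $2q$, or $4q$ if there is none. We write $d(x)$ for the value $d$ of the
slab containing column $x$.

A narrow item that meets the slab lies in the corridor, below it, or above it.
Those below have $y^+\le2q$, and those above have $y^-\ge2q$. In particular, each
column has at most one narrow tall item below its corridor and at most one above
it.

\step{Step 2: Sorting the tall items.}
Cut the narrow short items into \emph{slices} of width $1$ and remove them for
the moment. Apply Lemma~\ref{lem:sort} to the narrow tall items, and lift the
wide items with $y^+>2q$.

This creates no overlap with a wide item. By (a), an item that now shares a
column with a wide item did so before. If the lower of the two is lifted, it had
$y^+>2q$. The other then had $y^->2q$ and is lifted too.

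We extend each corridor to $[f,f+d+q]$. The extended corridor contains no part
of a wide item. The tall items below, in and above it are the same as before, and
each covers as many columns of the slab as before.

\step{Step 3: Pushing down.}
The wide and tall items now form $\Oh_q(k)$ shelves. The vertical lines through
the sides of these shelves cut the slabs into $\Oh_q(k)$ \emph{lanes}. Consider a
lane with $x$-range $[\alpha,\beta]$. The tall items in its extended corridor
form at most four layers. Each layer is part of one shelf and covers the whole
lane. Number the layers from the bottom.

For $j=1,2,\dots$ in turn, take the items of layer $j$ whose $x$-range lies in
$[\alpha+(j-1)\omega,\,\beta-(j-1)\omega]$ and push them down as far as possible
within the corridor. Since their widths are at most $\omega$, they cover all
columns in $[\alpha+j\omega,\,\beta-j\omega]$. By induction, all layers beneath
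them have already been pushed down in their columns, so they all come to rest at
the same height.

There are still $\Oh_q(k)$ shelves. Call a column \emph{good} if the tall items
in its extended corridor form a stack without gaps that starts at height $f$; the
stack may be empty. At most $8\omega$ columns of each lane are not good. So the
total number $z$ of such columns is $\Oh_q(k)\cdot\omega$.

We subdivide the lanes at the sides of the new shelves, and we define
\[
 M=5q\cdot3^{5q}\cdot(\text{number of lanes})=\Oh_q(k).
\]

\step{Step 4: Reinserting the slices.}
Consider the part of a slab below its corridor. Each column there has at most one
narrow tall item, and these items have only moved horizontally within the slab.
So some permutation of the columns of the slab carries their old positions to
their new ones. We put back the slices below the corridor according to this
permutation. We treat the slices above the corridor in the same way and lift
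them.

The slices from the corridors remain. We add to them $M\omega$ \emph{spare}
slices of each height $1,\dots,q$. The \emph{load} of a column is the total
height of the tall items and slices currently in its extended corridor. We take
the slices one at a time and put each on top of the stack of any good column $x$,
in any slab, whose load is at most $d(x)$. The slice fits, because its height is
at most $q$.

Suppose that at some point there is no such column. Loads are integers, so every
good column $x$ then has load at least $d(x)+1$. As $d(x)\le 4q$, the total load
is at least
\[
 \sum_x d(x)+W-(4q+1)z .
\]
On the other hand, everything in the extended corridors, except the spare slices,
came from the original corridors. So the total load is at most
$\sum_x d(x)+q^2M\omega$. Together,
\[
 W\le q^2M\omega+(4q+1)z=\Oh_q(1)\cdot k\omega .
\]
The factor $\Oh_q(1)$ here does not depend on $k$ or on $c$. We choose $c$ to be
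this factor and obtain a contradiction to \eqref{eq:k}. Hence all slices are
placed, including the spare ones.

\step{Step 5: Replacing slices by items.}
The \emph{pattern} of a column is the set of extents of its slices. There are at
most $3^{5q}$ patterns, since each unit square of the column starts a slice,
continues one, or belongs to none. Within a lane, the wide and tall items occupy
the same heights in every column. We may therefore permute the slices of a lane,
column by column, so that equal patterns are adjacent. The slices then form at
most $M$ shelves.

Fix a height $j\le q$. The total width of the shelves of slices of height $j$
exceeds the total width of the narrow items of height $j$ by $M\omega$. We empty
these shelves and refill them with the uncut items, moving on to the next shelf
whenever an item does not fit. Each shelf that we leave has an unused width of
less than $\omega$, so all items are placed.

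The final packing has $\Oh_q(k)$ shelves, and $k$ is bounded in terms of $q$.
\end{proof}

\subsection{Arbitrary Heights}\label{sec:layouts}

In this subsection the heights have been divided by a guess for $\OPT$. Heights
and $y$-coordinates are therefore rational, while widths and $x$-coordinates
remain integers. Let $1/\eps\ge2$ be an integer. For $\delta\le\eps$ with
$1/\delta$ an integer, define
\begin{gather*}
 B=\frac{2}{\eps\delta^3}\Bigl(1+\frac1{\eps\delta}\Bigr)^{1/\delta},\qquad
 g=\frac{\eps\delta}{4B},\qquad
 q=\frac{1+2\eps}{4g},\\
 N=C(q)+B,\qquad
 \mu=\mu(\delta)=\frac{\eps}{40q(N+1)} .
\end{gather*}
Then $B$, $q$ and $1/\mu$ are integers, $\mu\le g<\delta$, and both $Bg$ and
$(B+1)\mu$ are at most $\eps$. Let $\Delta$ consist of the first $2/\eps$ terms
of the sequence $\eps,\mu(\eps),\mu(\mu(\eps)),\dots$. Given $\delta\in\Delta$,
we call an item $i$
\begin{itemize}[nosep]
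\item \emph{high} if $h(i)>\delta$,
\item \emph{horizontal} if $h(i)\le\mu$ and $w(i)>\delta W$,
\item \emph{small} if $h(i)\le\mu$ and $w(i)\le\mu W$, and
\item \emph{medium} otherwise.
\end{itemize}
Let $\mathcal H$, $\mathcal S$ and $\mathcal M$ be the sets of horizontal, small
and medium items. For a set $X$ of rectangles, $X_{>v}$ denotes those of width
greater than $v$.

A \emph{layout} is a set $\mathcal R$ of at most $N$ non-overlapping rectangles
in $[0,W]\times[0,5qg]$, with integer $x$-coordinates and with $y$-coordinates
that are multiples of $g$. A subset $\mathcal B$ of at most $B$ of them are
designated as \emph{boxes}, and the others are \emph{slots}. The layout
\emph{fits} if the following conditions hold.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item Each high item can be assigned to a slot that is at least as high, so that
the total width assigned to each slot is at most the width of that slot.
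\item $h(\mathcal H_{>v})\le h(\mathcal B_{>v})+2\eps$ for all $v\ge0$.
\item $a(\mathcal R)+a(\mathcal S)\le(1+\eps)W$.
\item $a(\mathcal M)\le\eps W$.
\end{enumerate}
It suffices to check (F2) for $v=0$ and for the widths of the boxes. Between
these values its right side is constant and its left side does not increase.

\begin{lemma}\label{lem:exists}
If the items have a packing of height at most $1$, then for some
$\delta\in\Delta$ there is a layout that fits.
\end{lemma}

\begin{proof}
A medium item has $h(i)\in(\mu,\delta]$ or $w(i)/W\in(\mu,\delta]$. So each item
is medium for at most two of the $2/\eps$ values of $\delta$. The total area is
at most $W$, and hence (F4) holds for one of these values. We fix this $\delta$.

\step{Step 1: Rounding the high items.}
Remove the small and medium items, and stretch the packing vertically by the
factor $1+2\eps$. The stretched copy of a high item $i$ has height at least
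$h(i)+2\eps\delta$. We can therefore round $h(i)$ up to a multiple of
$\eps\delta$ and place the item inside its stretched copy, starting at a multiple
of $\eps\delta$. Its area grows by a factor of at most $1+\eps$. Each horizontal
item keeps its height and is placed inside its stretched copy.

\step{Step 2: Rounding the horizontal items.}
Stack the horizontal items in order of non-increasing width, starting at height
$0$. The stack has height less than $1/\delta$. For each integer $j\ge1$ with
$j\eps\le h(\mathcal H)$, let $u_j$ be the width of the item just below height
$j\eps$. Round the width of each horizontal item down to the nearest $u_j$, or to
$0$ if it is smaller than all of them. This leaves fewer than $1/(\eps\delta)$
positive widths.

For $v\ge0$, let $j=\lfloor h(\mathcal H_{>v})/\eps\rfloor$, using the original
widths. If $j\ge1$, then $u_j>v$, and all items that start below height $j\eps$
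in the stack have rounded width at least $u_j$. So the rounding reduces the total
height of the items wider than $v$ by at most $\eps$.

\step{Step 3: Forming the boxes.}
Cut $[0,W]\times[0,1+2\eps]$ into at most $2/(\eps\delta)$ bands of height
$\eps\delta$. In each band, the space not occupied by high items consists of
rectangles, which we call \emph{gaps}. Fewer than $1/\delta$ gaps of a band meet
horizontal items. A horizontal line through such a gap meets the interiors of
fewer than $1/\delta$ of these items within the gap. The multiset of their
positive rounded widths is the \emph{type} of the line in this gap. There are at
most $(1+1/(\eps\delta))^{1/\delta}$ types.

For each gap and each type, create one box for each width in the multiset. Its
height is the total thickness of the lines of that type in the gap. This gives at
most $B$ boxes. For each positive width, the boxes have the same total height as
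the rounded items. Now round the box heights down to multiples of $g$, and drop
the boxes of height $0$. This loses a total height of at most $Bg\le\eps$. So the
set $\mathcal B$ of boxes satisfies (F2) and $a(\mathcal B)\le a(\mathcal H)$,
where $\mathcal H$ refers to the original items.

We remove the horizontal items. In each gap, we put the boxes of one type side by
side, starting at the left wall, and we stack the types starting at the floor.

\step{Step 4: Applying the Structure Lemma.}
Measured in units of $g$, the rounded high items and the boxes form a packing of
height at most $4q$ with integer sizes and coordinates. By
Lemma~\ref{lem:structure}, they have a packing in $[0,W]\times[0,5qg]$ with at
most $C(q)$ shelves. We reorder each shelf so that its high items are adjacent,
and we let their union be a slot. The slots and the boxes form a layout that
satisfies (F1). The area of the slots is at most $1+\eps$ times that of the
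original high items. Together with $a(\mathcal B)\le a(\mathcal H)$, this
gives (F3).
\end{proof}

\begin{lemma}\label{lem:fill}
From a layout that fits and an assignment as in (F1), we can construct a packing
of height at most $5/4+9\eps$. This takes $\Oh_\eps(n)$ operations if the items
have been sorted beforehand by height and by width.
\end{lemma}

\begin{proof}
We put the high items side by side into their slots. The other three classes are
handled in turn.

\step{Step 1: Horizontal items.}
Form one stack of the boxes, starting at height $0$, and one stack of the
horizontal items, starting at height $-2\eps$. Both are in order of
non-increasing width. Suppose that item $i$ occupies the interval $[y,y']$ of its
stack and that $y\ge0$. By (F2) with $v=w(i)-1$, the boxes of width at least
$w(i)$ cover $[0,y']$. If $[y,y']$ lies within the interval of a single box, we
put $i$ at the corresponding height in that box. Each remaining item starts below
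$0$ or contains the boundary between two boxes in its interior. These items have
total height at most $2\eps+(B+1)\mu\le3\eps$, and we stack them above height
$5qg$.

\step{Step 2: Small items.}
The horizontal lines at the multiples of $g$ cut the part of
$[0,W]\times[0,5qg]$ outside the layout into at most $5q(N+1)$ rectangular cells
of height $g$. Since $5qg=\frac54(1+2\eps)$, condition (F3) shows that the cells
have total area at least $a(\mathcal S)+W/4$. We fill them one after another by
NFDH, skipping those of width less than $\mu W$. Suppose that an item is left
over. By Lemma~\ref{lem:nfdh}(ii), each cell then has an uncovered area of at
most $2\mu W$. In total this is at most $10q(N+1)\mu W<W/4$, so the covered area
exceeds $a(\mathcal S)$. This is impossible.

\step{Step 3: Medium items.}
We pack these on top by NFDH. By (F4) and Lemma~\ref{lem:nfdh}(i), they need a
height of at most $2\eps+\delta\le3\eps$.

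The total height is at most $\frac54(1+2\eps)+6\eps\le5/4+9\eps$.
\end{proof}

\section{Algorithms}\label{sec:algorithms}

It suffices to reach the ratio $5/4+\Oh(\eps)$ for integers $1/\eps\ge2$, since
we can run the algorithms with a proportionally smaller $\eps$. Instances with
$n=1$ or $W=1$ are trivial. We therefore assume $n,W\ge2$, so that factors
depending only on $\eps$ are absorbed by $W^{\Oh_\eps(1)}$.

\subsection{Strip Packing without Rotations}

Let $h_{\max}$ be the largest item height, so that
$h_{\max}\le\OPT\le nh_{\max}$. The algorithm proceeds as follows.
\begin{enumerate}
\item Sort the items by height and by width.
\item For each $T=(1+\eps)^jh_{\max}$ with
$0\le j\le\lceil\log_{1+\eps}n\rceil$, divide the heights by $T$. For each
$\delta\in\Delta$ and each layout, perform Steps 3 and 4.
\item Check (F2)--(F4) directly. Decide (F1) by dynamic programming: process the
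high items one at a time, and maintain the set of attainable vectors of widths
used in the slots.
\item If the layout fits, construct the packing of Lemma~\ref{lem:fill} and
multiply its heights by $T$.
\item Return the lowest packing found, with all $y$-coordinates rounded down to
integers.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The final rounding creates no overlap, because $y+h\le y'$ implies
$\lfloor y\rfloor+h\le\lfloor y'\rfloor$ for an integer $h$. One of the guesses
satisfies $\OPT\le T\le(1+\eps)\OPT$. For this guess, Lemma~\ref{lem:exists}
provides a layout that fits. By Lemma~\ref{lem:fill}, the returned packing has
height at most $(5/4+9\eps)(1+\eps)\OPT$.

The numbers $|\Delta|$, $q$ and $N$ are bounded in terms of $\eps$ and can be
computed from it. There are $\Oh(\eps^{-1}\log n)$ guesses $T$, and for each of
them there are $W^{\Oh_\eps(1)}$ layouts. The dynamic program has at most $n$
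stages with at most $(W+1)^N$ vectors each. So Steps 3 and 4 take
$n\cdot W^{\Oh_\eps(1)}$ operations, and the total is
$\Oh(n\log n)\cdot W^{\Oh_\eps(1)}$.
\end{proof}

\subsection{Rotations and Contiguous Moldable Tasks}

Strip Packing with rotations is the special case of Contiguous Moldable Task
Scheduling in which $m=W$ and the shapes of an item are its orientations of width
at most $W$. So Theorem~\ref{thm:rot} follows from Theorem~\ref{thm:mold}. For
the latter, we let the dynamic program choose the shapes as well.

\begin{proof}[Proof of Theorem~\ref{thm:mold}]
Put $W=m$ and $p=\max_j\min_{i\in M_j}p_j(i)$, so that $p\le\OPT\le np$. As
before, we try $\Oh(\eps^{-1}\log n)$ values $T_0$, one of which satisfies
$\OPT\le T_0\le(1+\eps)\OPT$. We round all processing times up to multiples of
$\tau=\eps T_0/n$. In an optimal schedule, order the jobs by starting time and
delay the $r$th job by $(r-1)\tau$. This shows that, for the right $T_0$, the
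rounded shapes of the optimal schedule have a packing of height at most
$T=(1+\eps)T_0$. We discard all shapes higher than $T$ and divide the heights by
$T$. By Lemma~\ref{lem:exists}, some layout fits for some $\delta\in\Delta$ and
some choice of shapes.

For a fixed $\delta$ and a fixed layout, conditions (F1)--(F4) are upper bounds
on at most $N+3$ sums over the jobs. These are the width assigned to each slot,
the values $h(\mathcal H_{>v})$ for $v=0$ and for each box width $v$, and the two
areas $a(\mathcal S)$ and $a(\mathcal M)$. If heights are measured in units of
$\tau/T$, each sum is an integer of size $\Oh(n^2m/\eps)$. We process the jobs
one at a time, trying every shape and, for a high shape, every slot that is high
enough. We maintain the set of attainable vectors of sums. In
$(nm)^{\Oh_\eps(1)}$ operations, this finds shapes and an assignment for which
the layout fits, if there are any.

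Lemma~\ref{lem:fill} then gives a schedule of makespan at most $(5/4+9\eps)T$.
For the right $T_0$, this is at most $(5/4+9\eps)(1+\eps)^2\OPT$. We take the
best schedule found, restore the original processing times, and round the
starting times down.
\end{proof}

\section{Conclusion}

We have derived the $(5/4+\eps)$-approximations of Jansen and Rau from a single
statement about packings with bounded integer heights. The extra quarter of
height enters its proof at two points. It lets each tall middle item be compared
with only one of the two other rows, and it lets a short slice be placed in any
good column that is not loaded beyond its original capacity.

The price of the simpler argument is the dependence on $\eps$. Our bound on
$C(q)$ is doubly exponential in $q$, and we do not know whether
Lemma~\ref{lem:structure} holds with a polynomial bound.

\end{document}
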